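# Generic Diversity Makes Reliabilities Easier to Learn: Worst-Case Regret of Reliability-Aware Determinantal Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that selects $K$ of $N$ unreliable sources must learn their success probabilities while keeping its selection diverse. Sarlak and Razi (2026) model this as a semi-bandit whose reward is a known log-determinant plus an unknown linear term, and they propose the algorithm ProbDPP. We determine how far its worst-case regret over $T$ rounds can be improved.

With orthogonal embeddings, no policy beats order $\sqrt{NKT}$. We show that this case is degenerate: for almost every set of embeddings, the minimax regret is $O(\sqrt{NT\log K})$ for all large $T$. We construct an open set of embeddings on which this rate is tight. When the regularizer is small, every kernel forces regret $\Omega(\sqrt{NT})$ on every policy, while the worst-case regret of ProbDPP is $\Theta(\sqrt{NKT\log T})$. For the Dirichlet kernel, the full separation appears at horizons polynomial in $N$. For random kernels near the identity, we prove a bound of $O(K^{1/4}\log N\sqrt{NT})$ at polynomial horizons.

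## 1 Introduction

Determinantal point processes (DPPs) are a standard way to choose a few non-redundant items, such as passages for a prompt. When the sources of these items can fail, the choice should also reflect their reliability. Sarlak and Razi (2026) show that a regularized expected log-determinant splits into a known diversity term and an additive reliability term. Their algorithm, ProbDPP, learns the second term with KL-UCB indices.

Their upper bound on regret is logarithmic in $T$ and depends on the gaps of the instance. Their lower bound takes $K=1$ and makes the diversity term constant. The dependence on $K$ and the role of diversity are therefore left open. We study both by fixing the kernel, which the learner knows, and taking the worst case over the unknown reliabilities.

The natural guess is $\sqrt{NKT}$, the rate for selecting the best $K$ of $N$ independent arms. Orthogonal embeddings reproduce that problem, and a known term adds no observations. The guess is wrong for almost every kernel. Top-$K$ selection is hard because exponentially many subsets can be nearly optimal at once. The minors of a generic Gram matrix satisfy no multiplicative relation, so no reliability vector can make more than $N$ subsets tie for first place.

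Some ties cannot be avoided. With a small regularizer, every kernel has reliabilities at which the optimal subsets cover all sources evenly. Near that point, the confidence bonuses of ProbDPP force it to keep sampling suboptimal sources, however few subsets are competing.

**Contributions.** The rates below omit the scale $\beta$ of the reliability reward.

1. For almost every set of embeddings in any dimension $d\ge K$, the minimax regret is $O(\sqrt{NT\log K})$ for large $T$. For $d\ge N$, we construct an open set of embeddings with a matching lower bound.
2. For every kernel and every small enough regularizer, all policies have worst-case regret $\Omega(\sqrt{NT})$, and ProbDPP has worst-case regret $\Theta(\sqrt{NKT\log T})$.
3. The improvement can occur at polynomial horizons. We prove the rate $\sqrt{NT\log K}$ there for an explicit kernel. For random kernels we prove $K^{1/4}\log N\sqrt{NT}$, using an isolation lemma that holds for all reliability vectors simultaneously.

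## 2 Related Work

For linear combinatorial semi-bandits, regret $O(\sqrt{NKT})$ is attainable (Audibert et al., 2014), and CombUCB1 attains $O(\sqrt{NKT\log T})$ (Kveton et al., 2015). Lattimore et al. (2018, Theorem 2) prove an $\Omega(\sqrt{NKT})$ lower bound for top-$K$ selection when $N/K\ge8$ is an integer. Top-$K$ selection is the case $G=I$ of our problem. We keep its actions, unknowns and feedback, and show that almost every other kernel escapes this bound. For a single play, the extra $\sqrt{\log T}$ paid by UCB is known (see Kalvit and Zeevi, 2021).

Independence of the arms is known to reduce or remove the factor $K$ in the leading *gap-dependent* term (Combes et al., 2015; Degenne and Perchet, 2016; Liu et al., 2022). The top-$K$ bound shows that independence alone cannot do so in the worst case. The closest upper bound is that of Wagenmaker et al. (2021), which is $\sqrt{NT\log M}$ for $M$ actions, up to logarithmic factors in $T$. They also give an action set on which optimism is suboptimal. Here there are $\binom NK$ actions, and our main point is that only $N$ of them matter at a time. To obtain the sharp logarithm, we tune a Tsallis entropy in the manner of Kale (2014) and Eldowa et al. (2023).

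That generic heights induce a triangulation is classical (De Loera et al., 2010). Log-determinants have only $O(N^2)$ parameters, so we verify that they are generic enough. Farber and Postnikov (2016) show that the largest minors of a point of the positive Grassmannian form a sorted family with at most $N$ members. Our Dirichlet example is a quantitative version of their sorting argument, and it uses a circular split decomposition (Bandelt and Dress, 1992). Our argument for random kernels starts from the isolation lemma of Mulmuley et al. (1987). The additional difficulty is that the linear weights are chosen after the randomness.

## 3 Problem Formulation

Throughout, $K\ge2$, $N\ge2K$, and logarithms are natural. The sources have unit embeddings in $\mathbb R^d$ with known Gram matrix $G$. An action is a $K$-subset $S\subseteq[N]$. We assume that every $K\times K$ principal submatrix $G_S$ is positive definite, and write
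$$g(S)=\log\det G_S\le 0,\qquad \kappa(G)=\min_{|S|=K}\lambda_{\min}(G_S).$$

In round $t$ the learner selects $S_t$ and observes independent outcomes $z_{i,t}\sim\mathrm{Bernoulli}(\alpha_i)$ for $i\in S_t$. The vector $\alpha\in[0,1]^N$ is unknown. For any vector $x$, write $x(S)=\sum_{i\in S}x_i$. Up to an additive constant, the objective of Sarlak and Razi with regularizer $\varepsilon>0$ is
$$f_\alpha(S)=g(S)+\beta\,\alpha(S),\qquad \beta=2\log(1+1/\varepsilon).$$

**The ProbDPP rule.** Suppose source $i$ has been observed $n_i$ times before round $t$, with empirical mean $\hat\alpha_i$. For a fixed constant $c>0$, its index is
$$U_i(t)=\max\{u\in[0,1]:n_i\,\mathrm{kl}(\hat\alpha_i,u)\le \ell(t)\},\qquad \ell(t)=\log t+c\log\log t,$$
with $U_i(t)=1$ if $n_i=0$. ProbDPP plays a maximizer of $f_{U(t)}$. Ties, and the indices for $t\le2$, may be set arbitrarily.

### 3.1 How many subsets can tie

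Call $S$ *$\gamma$-optimal for $\alpha$* if $f_\alpha(S)\ge\max f_\alpha-\gamma$. Define the tie count
$$M_G(\gamma)=\max_{\alpha\in[0,1]^N}\#\{S:S\text{ is }\gamma\text{-optimal for }\alpha\}.$$
For the identity kernel, $M_I(0)=\binom NK$.

**Lemma 3.1 (Generic kernels).** *Let $d\ge K$. For almost every $N$-tuple of unit vectors in $\mathbb R^d$, there is $\gamma>0$ such that $M_G(\gamma)\le N$ for every $\varepsilon$.*

**Lemma 3.2 (An explicit kernel).** *The Dirichlet kernel*
$$G_{jj}=1,\qquad G_{jk}=\frac{\sin(\pi K(j-k)/N)}{K\sin(\pi(j-k)/N)}\quad(j\ne k)$$
*is a Gram matrix of rank $K$. It satisfies $|g(S)|\le K^2\log N$ and $M_G(4/N^2)\le N$.*

**Lemma 3.3 (Uniform isolation).** *Let $\beta\le N$ and $\tau=1/(16N)$. Let $G$ be symmetric with unit diagonal, with entries above the diagonal independent and uniform on $[\tau,2\tau]$. With probability at least $1-2N^{-3}$,*
$$\log M_G(N^{-10})=O(\sqrt K\log^2N).$$

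The proofs are in Appendices A.1–A.3.

### 3.2 Ties that cannot be avoided

Call $(G,\varepsilon)$ *balanced* if there are $\alpha^0\in[\frac14,\frac34]^N$ and a distribution $\lambda$ on the maximizers of $f_{\alpha^0}$ such that $\Pr_{S\sim\lambda}(i\in S)=K/N$ for every $i$.

**Lemma 3.4 (Balanced reliabilities).** *The pair $(G,\varepsilon)$ is balanced whenever $\beta\ge2\log(1/\kappa(G))$, and in particular whenever $\varepsilon\le\kappa(G)$. The Dirichlet kernel is balanced for every $\varepsilon$.*

The proof is in Appendix A.4.

**Interpretation.** It suffices that the regularizer be no larger than the smallest eigenvalue of a selectable kernel. A lower bound needs some such condition. If one subset leads all others in diversity by more than $\beta K$, there is nothing to learn.

### 3.3 Action selection on a shortlist

Given $\gamma>0$ and $M\ge\max\{N,M_G(\gamma)\}$, set
$$\rho=\min\Big\{\frac1{N^2},\frac\gamma{2\beta K}\Big\},\quad r=\frac1{\log(e^2MK/N)},\quad \eta=\frac{(N/K)^r}{\sqrt{rNT}},\quad\zeta=4\eta KN.$$

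**Algorithm 1**

1. Cover $[N]$ by $\lceil N/K\rceil$ actions, and play each $n_0=\lceil\rho^{-2}\log(2NT)\rceil$ times. Let $m_i$ be the mean of the first $n_0$ outcomes of source $i$.
2. Put $v_0(S)=(f_m(S)-\max f_m)/\beta$ and $\mathcal F=\{S:v_0(S)\ge-2K\rho\}$. Let $\mu$ be uniform on at most $N$ members of $\mathcal F$ that cover $\bigcup\mathcal F$.
3. If $\zeta>1/2$, play any member of $\mathcal F$ until the end. Otherwise, in each remaining round $t$:
   - Let $p_t$ be the distribution on $\mathcal F$ that maximizes
   $$\Big\langle p,\sum_{s<t}\hat v_s\Big\rangle+\frac1{\eta r(1-r)}\sum_{S}p(S)^{1-r},$$
   where $s$ runs over the earlier rounds of Step 3.
   - Draw $S_t$ from $(1-\zeta)p_t+\zeta\mu$. Let $x_{t,i}$ be the probability that this draw contains $i$.
   - For $S\in\mathcal F$, set $\hat v_t(S)=v_0(S)+\sum_{i\in S\cap S_t}(z_{i,t}-m_i)/x_{t,i}$.

## 4 Performance Analysis

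The proofs for this section are in Appendices A.5–A.8. Constants in $O$, $\Omega$ and $\Theta$ are absolute.

### 4.1 Benchmark and Regret

For a policy $\pi$, which may know $G$, $\varepsilon$ and $T$, define
$$R_T^\pi(G)=\sup_{\alpha\in[0,1]^N}\mathbb E\sum_{t=1}^T\big(\max f_\alpha-f_\alpha(S_t)\big),\qquad R_T^\star(G)=\inf_\pi R_T^\pi(G).$$
The worst-case reliabilities may depend on both $G$ and $T$, and no gap is assumed.

**Theorem 4.1 (Regret from the tie count).** *Let $D=\beta K+\max_S|g(S)|$. The worst-case regret of Algorithm 1 is at most*
$$16\beta\sqrt{NT\log(e^2MK/N)}+2DN\rho^{-2}\log(2NT).$$

Substituting Lemmas 3.1–3.3 gives the following bounds.

**Corollary 4.2.** *Fix $\varepsilon>0$. There is a constant $C$, depending only on $\varepsilon$, for which the following hold.*

*(a) For almost every set of embeddings with $d\ge K$, and all sufficiently large $T$,*
$$R_T^\star(G)\le17\beta\sqrt{NT\log(e^2K)}.$$

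*(b) For the Dirichlet kernel, the same bound holds for all $T\ge N^C$.*

*(c) In the setting of Lemma 3.3, with probability at least $1-2N^{-3}$, we have $R_T^\star(G)=O(\beta K^{1/4}\log N\sqrt{NT})$ for all $T\ge N^C$.*

### 4.2 Lower Bounds for Every Policy

**Theorem 4.3 (Every balanced kernel).** *If $(G,\varepsilon)$ is balanced and $T\ge N$, then $R_T^\star(G)\ge\beta\sqrt{NT}/32$.*

The remaining factor $\sqrt{\log K}$ cannot be removed from Corollary 4.2(a).

**Theorem 4.4 (The generic bound is tight).** *For every $\varepsilon>0$ and $d\ge N$, there is a nonempty open set of embeddings on which*
$$\liminf_{T\to\infty}\frac{R_T^\star(G)}{\beta\sqrt T}=\Omega\big(\sqrt{N\log K}\big).$$

*Proof idea.* We arrange the sources in groups. Within a group, the optimal subsets encode the rows of a Hadamard matrix. Each optimal subset also has a private source, whose reliability restores the tie after a perturbation of the kernel. Detecting a hidden favorable row requires order $\log K$ nats of information from its group.

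### 4.3 Lower Bound for ProbDPP

**Theorem 4.5 (Worst-case regret of ProbDPP).** *There is a constant $C$, depending only on the exploration constant $c$, such that for every balanced $(G,\varepsilon)$ and every $T\ge N^C$,*
$$R_T^{\mathrm{ProbDPP}}(G)=\Theta\big(\beta\sqrt{NKT\log T}\big).$$

*Proof idea.* Start at the balanced reliabilities and favor one optimal subset slightly. If the other sources were rarely sampled, a subset drawn from $\lambda$ would carry a large bonus in every late round. The selected subset would have to carry almost as large a bonus. But the total bonus that any sequence of selections can collect is too small for this.

**Implication for ProbDPP.** For almost every set of embeddings, every $\varepsilon\le\kappa(G)$ and all large $T$,
$$\Omega\Big(\sqrt{\frac{K\log T}{\log K}}\Big)\le\frac{R_T^{\mathrm{ProbDPP}}(G)}{R_T^\star(G)}\le O\big(\sqrt{K\log T}\big).$$
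For the Dirichlet kernel, this holds for every fixed $\varepsilon$ from a polynomial horizon onward.

## 5 Discussion and Limitations

The best rate that holds for almost all kernels is determined up to absolute constants. For an individual kernel, including the Dirichlet kernel, a factor $\sqrt{\log K}$ may remain between our bounds.

Corollary 4.2(a) gives no polynomial bound on the horizon. Part (b) gives the same rate at a polynomial horizon for one kernel. We do not claim that the exponent $1/4$ in part (c) is tight, and we have not optimized the polynomials.

The results are statistical. Algorithm 1 knows $T$ and lists its shortlist exactly, and Theorem 4.5 concerns ProbDPP with exact maximization. The upper bounds use the independence of failures assumed by Sarlak and Razi.

## 6 Conclusion

A generic diversity term reduces the factor $K$ under the square root in the minimax regret to $\log K$, and on an open set of kernels no further reduction is possible. ProbDPP gains nothing from this structure. For small regularizers and almost every kernel, its worst-case regret can be improved by a factor of $\sqrt{K\log T}$, up to $\sqrt{\log K}$, and by no more.

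## A Appendix

We use the standard bounds $2(p-q)^2\le\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$.

### A.1 Proof of Lemma 3.1

Almost every tuple has $\det G_S>0$ for all actions $S$. Fix a nonzero integer vector $(c_S)$ indexed by the actions. The relation $\sum_Sc_Sg(S)=0$ is equivalent to
$$\prod_{c_S>0}(\det G_S)^{c_S}=\prod_{c_S<0}(\det G_S)^{-c_S}.\tag{1}$$

This is not an identity. Take $S_0$ with $c_{S_0}\ne0$. Place its $K$ embeddings in a subspace of dimension $K-1$, with any $K-1$ of them independent. Add the other embeddings one at a time, each outside every span of $K-1$ earlier ones. Then $S_0$ is the only action with zero determinant, so exactly one side of (1) vanishes.

Both sides of (1) are real analytic on a connected product of spheres, so (1) holds only on a null set. Discard these null sets for all of the countably many vectors $(c_S)$.

For each family of $N+1$ distinct actions, fix a nonzero integer relation $\sum c_S\mathbf 1_S=0$ among their indicator vectors. Summing coordinates gives $\sum c_S=0$. If every member of the family is $\gamma$-optimal for some $\alpha$, then
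$$0<\Big|\sum c_Sg(S)\Big|=\Big|\sum c_S\big(f_\alpha(S)-\max f_\alpha\big)\Big|\le\gamma\sum|c_S|.$$
There are finitely many families, so a small enough $\gamma$ rules out all of them. ∎

### A.2 Proof of Lemma 3.2

We have
$$G_{jk}=\frac1K\sum_{a=0}^{K-1}\exp\Big(2\pi\mathrm i\,\big(a-\tfrac{K-1}2\big)\tfrac{j-k}N\Big).$$
Thus the real matrix $G$ is positive semidefinite of rank $K$. The Vandermonde formula gives
$$g(S)=-K\log K+\sum_{j,k\in S,\ j\ne k}\psi(|j-k|),\qquad\psi(h)=\log\big(2\sin(\pi h/N)\big),$$
where the sum is over ordered pairs. Since $\psi(h)\ge-\log N$ for $1\le h\le N-1$, we get $|g(S)|\le K^2\log N$.

**Decomposition into arcs.** For $2\le l\le N-2$, put
$$w_l=\tfrac12\big(2\psi(l)-\psi(l-1)-\psi(l+1)\big).$$
Then $w_l=w_{N-l}$. Also $w_l\ge\pi^2/(2N^2)$, because $\psi''\le-\pi^2/N^2$.

An *arc* is a set of cyclically consecutive sources. The number of arcs of size $l$ containing two sources with difference $h$ is $(l-h)_++(l-N+h)_+$. Consider
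$$h\mapsto\psi(h)+\sum_{l=2}^{N-2}w_l\big[(l-h)_++(l-N+h)_+\big],\qquad1\le h\le N-1.$$
Its second difference at $2\le h\le N-2$ is $-2w_h+w_h+w_{N-h}=0$. It is also invariant under $h\mapsto N-h$, so it is constant. Sum it over the ordered pairs in $S$, and note that $\sum_{|A|=l}|S\cap A|=lK$. This gives
$$g(S)=\text{const}-\sum_{\text{arcs }A,\ 2\le|A|\le N-2}w_{|A|}\,|S\cap A|^2.\tag{2}$$

**Sorting.** Let $S\ne S'$ both be $(4/N^2)$-optimal for $\alpha$. List their multiset union in nondecreasing order. Let $S_1$ and $S_2$ consist of the entries in odd and even positions. These are actions, and $\mathbf 1_{S_1}+\mathbf 1_{S_2}=\mathbf 1_S+\mathbf 1_{S'}$. On every arc their counts differ by at most one, so no sum of squared counts increases when $(S,S')$ is replaced by $(S_1,S_2)$.

Suppose the counts of $S$ and $S'$ differ by at least two on an arc $A$. The same holds on its complement, so $2\le|A|\le N-2$. The sum of squares on $A$ drops by at least two, and (2) gives
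$$f_\alpha(S_1)+f_\alpha(S_2)\ge f_\alpha(S)+f_\alpha(S')+\pi^2/N^2>2\max f_\alpha,$$
which is impossible.

Hence $q(k)=|S\cap[k]|-|S'\cap[k]|$ takes all its values in $\{0,1\}$ or all in $\{0,-1\}$. It is not identically zero, and $q(N)=0$. Therefore
$$\Big|\sum_{j\in S}j-\sum_{j\in S'}j\Big|=\Big|\sum_{k=1}^Nq(k)\Big|\in[1,N-1].$$
The $(4/N^2)$-optimal actions thus have distinct sums modulo $N$, so there are at most $N$ of them. ∎

### A.3 Proof of Lemma 3.3

Put $\gamma=N^{-10}$. The rows of $G-I$ sum to at most $1/8$, so $G$ is positive definite. For $E=G_S-I$, we have $0\le(E^k)_{ij}\le2\tau\,8^{1-k}$. For distinct $i,j\in S$, the Neumann series therefore gives
$$\frac{\partial g(S)}{\partial G_{ij}}=2(G_S^{-1})_{ij}\le2\Big(-\tau+\frac{2\tau}7\Big)\le-\tau.\tag{3}$$

A *pair chain* of length $R$ consists of actions $S_1,\dots,S_R$ and two-element sets $e_1,\dots,e_R$ such that $e_a\subseteq S_a$, and $e_a\not\subseteq S_b$ for $b>a$. An *item chain* is defined in the same way with single sources in place of pairs.

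**Step 1: near-optimal pair chains are short.** We show that, with probability at least $1-2N^{-3}$:

> $(\ast)$ For every $\alpha$ and every set $V$ of $s\ge K$ sources, each pair chain of $\gamma$-optimal actions contained in $V$ has length less than $16s$.

Fix $V$, put $R=16s$, and fix distinct pairs $e_1,\dots,e_R\subseteq V$. Fix also $\theta\in[0,\beta]^V$ whose coordinates are multiples of $\gamma/K$. Define
$$\Phi_a=\max\{g(S)+\theta(S):S\subseteq V,\ e_a\subseteq S,\ e_b\not\subseteq S\text{ for all }b<a\}.$$
We consider only choices for which all these maxima are over nonempty families.

If $(\ast)$ fails, truncate the offending chain to length $R$ and round $\beta\alpha$ down to the grid. This produces a choice of $V$, pairs and $\theta$ with
$$|\Phi_a-\Phi_R|\le2\gamma\quad\text{for all }a<R.\tag{4}$$

The variable $\Phi_a$ does not depend on $G_{e_b}$ for $b<a$. By (3), it decreases at rate at least $\tau$ in $G_{e_a}$. Reveal all other entries first, and then reveal $G_{e_{R-1}},\dots,G_{e_1}$ in that order. The $a$-th condition in (4) is decided when $G_{e_a}$ is revealed. Its conditional probability is at most $4\gamma/\tau^2\le N^{-3}$, since $N\ge4$.

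There are at most $N^s$ choices of $V$, at most $N^{2R}$ lists of pairs, and at most $(1+\beta K/\gamma)^s\le N^{12s}$ grid vectors. So $(\ast)$ fails with probability at most
$$\sum_{s\ge2}N^{13s+2R-3(R-1)}=\sum_{s\ge2}N^{3-3s}\le2N^{-3}.$$

**Step 2: a large family has a stable subfamily.** Put $t=120\sqrt K\log N$. Let $\mathcal F$ be the family of $\gamma$-optimal actions for some $\alpha$, and suppose that
$$\log|\mathcal F|>t(2\log_2N+1).$$
We will contradict $(\ast)$.

To each nonempty subfamily associate two numbers: the size of its union and the length of its longest item chain. Both lie in $[1,N]$ and are monotone under inclusion. As long as possible, pass to a subfamily of relative size at least $e^{-t}$ on which their product is at most half as large. This happens at most $2\log_2N$ times.

We reach a family $\mathcal H$ with $|\mathcal H|>e^t$. Let $s$ be the size of its union and $u$ the length of its longest item chain. Call a subfamily *large* if it has at least $e^{-t}|\mathcal H|$ members. Every large subfamily has an item chain longer than $u/2$. It also has at least two members, so its union has size $s'\ge\max\{K+1,s/2\}$.

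**Step 3: a stable family has a long pair chain.** Start from $\mathcal H$. While at least $e^{-t/2}|\mathcal H|$ actions remain, choose a least frequent source in their union and delete all actions containing it. Call the actions deleted in one step a *layer*. There are at most $N$ layers.

If the current union has size $s'$, a layer is at most a fraction $K/s'\le K/(K+1)$ of the current family. By convexity of $-\log(1-x)$, deleting it lowers the logarithm of the size by at most
$$\frac{K+1}{s'}\log(K+1)\le\frac{3K\log N}s.$$
The layers that are not large lower it by at most $2Ne^{-t/2}\le1$ in total. The overall decrease exceeds $t/2$. Hence the number $a$ of large layers satisfies
$$a\ge\frac t4\cdot\frac s{3K\log N}=\frac{10s}{\sqrt K}\ge10\sqrt s.$$
Taking one action from each layer gives an item chain, so $u\ge a$.

Consider a large layer, deleted because of source $i$, and take an item chain in it longer than $u/2$. Drop the entry whose source is $i$, if there is one. Replace each remaining source $j$ by the pair $\{i,j\}$. This is a pair chain. Later layers avoid $i$, so these chains concatenate in order of deletion. The result has length at least
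$$a(u/2-1)\ge a^2/4\ge25s,$$
which contradicts $(\ast)$. ∎

### A.4 Proof of Lemma 3.4

Write $\kappa=\kappa(G)$. For an action $S=B\cup\{i\}$,
$$\frac{\det G_S}{\det G_B}=\frac1{(G_S^{-1})_{ii}}\in[\kappa,1].$$
Thus exchanging one source changes $g$ by at most $\log(1/\kappa)$.

For $b>0$, let $\lambda_b$ maximize $b\,\mathbb E_\lambda g$ plus the Shannon entropy of $\lambda$, among distributions with all marginals equal to $K/N$. The uniform distribution is feasible, so $\lambda_b$ has full support. Lagrange multipliers give a vector $\theta^b$ with
$$\lambda_b(S)\propto\exp\big(b(g(S)+\theta^b(S))\big).$$

If $\theta^b_i-\theta^b_j>\log(1/\kappa)$, then $\lambda_b(B\cup\{i\})>\lambda_b(B\cup\{j\})$ for every $(K-1)$-set $B$ avoiding $i$ and $j$. This contradicts the equality of the marginals. After adding a constant to all coordinates, we may therefore assume
$$\|\theta^b\|_\infty\le\tfrac12\log(1/\kappa)\le\beta/4.$$

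Let $b\to\infty$ along a sequence on which $(\theta^b,\lambda_b)$ converges to $(\theta,\lambda)$. The limit $\lambda$ has uniform marginals and is supported on maximizers of $g(S)+\theta(S)$. Take $\alpha^0_i=\frac12+\theta_i/\beta$.

For the Dirichlet kernel, $g$ is invariant under rotation. Take $\alpha^0\equiv\frac12$, and let $\lambda$ be the law of a uniformly random rotation of one maximizer. ∎

### A.5 Proof of Theorem 4.1

By Hoeffding's inequality, $\|m-\alpha\|_\infty\le\rho$ except with probability $1/T$. Each round costs at most $D$. Step 1 and the exceptional event therefore contribute at most
$$D(\lceil N/K\rceil n_0+1)\le2DN\rho^{-2}\log(2NT).$$

Condition on an estimate with $\|m-\alpha\|_\infty\le\rho$. Then $\mathcal F$ contains an optimal action $S^\star$, and $|\mathcal F|\le M$ because $2\beta K\rho\le\gamma$. Put
$$v(S)=\frac{f_\alpha(S)-\max f_m}\beta,\qquad Q=(N/K)^r,\qquad W=\sqrt{NT/r}.$$
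On $\mathcal F$, the function $v$ takes values in $[-3K\rho,K\rho]$. We must bound the regret of Step 3, measured in $v$, by $16W$.

**Exploration.** Since $r\le1/2$, we have $K^2\rho Q\le(K/N)^{3/2}\le1/2$. Hence
$$4K\rho\,\zeta T=16K^2\rho QW\le8W.\tag{5}$$
If $\zeta>1/2$, the regret is at most $4K\rho T\le16W$, and we are done. Otherwise, (5) bounds the cost of mixing in $\mu$.

**The estimator.** Given the past, $\hat v_t$ is unbiased for $v$. Put $y_i=\sum_{S\ni i}p_t(S)$. For $i\in\bigcup\mathcal F$, we have $x_{t,i}\ge\max\{y_i/2,\zeta/N\}$. Consequently
$$\eta|\hat v_t(S)|\le2\eta KN/\zeta=\tfrac12.$$

Given $S_t$, the outcomes are independent. The conditional variance of $\hat v_t(S)$ is therefore at most $\frac14\sum_{i\in S\cap S_t}x_{t,i}^{-2}$. Its squared conditional mean is at most $8K^2\rho^2+2K\rho^2\sum_{i\in S\cap S_t}x_{t,i}^{-2}$. Average over $S_t$, and use $K\le\sum_{i\in S}1/x_{t,i}$ and $K\rho^2\le1/128$. This gives
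$$\mathbb E_t\,\hat v_t(S)^2\le\Big(\frac14+10K\rho^2\Big)\sum_{i\in S}\frac1{x_{t,i}}\le\sum_{i\in S}\frac1{y_i}.$$
Since $p_t(S)\le y_i$ for $i\in S$ and $\sum_iy_i=K$, concavity yields
$$\mathbb E_t\sum_Sp_t(S)^{1+r}\hat v_t(S)^2\le\sum_iy_i^r\le N/Q.\tag{6}$$

**The update.** Let $F(p)=-\sum_Sp(S)^{1-r}/(r(1-r))$, with Bregman divergence $D_F$. The standard inequality for following the regularized leader (Lattimore and Szepesvári, 2020, Theorem 28.5) gives
$$\sum_t\big(\hat v_t(S^\star)-\langle p_t,\hat v_t\rangle\big)\le\frac{\max F-\min F}\eta+\sum_t\Big(\langle p_{t+1}-p_t,\hat v_t\rangle-\frac{D_F(p_{t+1},p_t)}\eta\Big),$$
where the maximum and minimum are over the simplex. As $M^r\le eQ$, the first term is at most $2M^r/(\eta r)\le2eW$.

We bound the last sum one coordinate at a time. For $0<p\le1$ and $|\xi|\le1/2$, let
$$\varphi(\xi)=\sup_{q\ge0}\{(q-p)\xi-D_F(q,p)\}.$$
The maximizer is $q=p(1-r\xi p^r)^{-1/r}\le2p$. We have $\varphi(0)=\varphi'(0)=0$ and $\varphi''(\xi)=q^{1+r}\le4p^{1+r}$. Hence $\varphi(\xi)\le2p^{1+r}\xi^2$.

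Apply this with $\xi=\eta\hat v_t(S)$. By (6), the last sum has expectation at most $2\eta TN/Q=2W$. The total is $(8+2e+2)W\le16W$. ∎

### A.6 Proof of Theorem 4.3

Let $(\alpha^0,\lambda)$ witness balance, and put $\delta=\frac1{8K}\sqrt{N/T}\le\frac1{16}$. For $S$ in the support of $\lambda$, let $P_S$ be the law of the history under $\alpha^0+\delta\mathbf 1_S$. Let $P_0$ be its law under $\alpha^0$. Define
$$Y_S=\frac1{KT}\sum_t|S\cap S_t|\in[0,1].$$
Since $S$ is optimal for $\alpha^0$, the regret under $P_S$ is at least $\beta\delta KT(1-\mathbb E_SY_S)$.

Balance gives $\mathbb E_{S\sim\lambda}\mathbb E_0Y_S=K/N$. Also $\mathrm{kl}(\alpha_i^0,\alpha_i^0+\delta)\le8\delta^2$, so the chain rule gives
$$\mathrm{KL}(P_0\|P_S)\le8\delta^2KT\,\mathbb E_0Y_S.$$
By the inequalities of Pinsker and Jensen,
$$\mathbb E_{S\sim\lambda}\mathbb E_SY_S\le\frac KN+2\delta K\sqrt{T/N}\le\frac34.$$
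Some $S$ therefore has regret at least $\beta\delta KT/4=\beta\sqrt{NT}/32$. ∎

### A.7 Proof of Theorem 4.4

If $K<96$, apply Lemma 3.4 and Theorem 4.3 to kernels close to the identity. Otherwise, let $k$ be the largest power of two not exceeding $K/48$, and put $B=\lfloor(N-K)/(3k)\rfloor$. Then $B\ge16$ and $Bk\ge N/12$. Let $H$ be a $k\times k$ Hadamard matrix.

**The kernel.** Reserve a core $Z$ of $K-k-1$ sources and $B$ disjoint groups of $3k$ sources. Group $b$ has $k$ *selectors* $s_{b,a}$ and $2k$ *bit sources* $(b,j,\sigma)$, where $a,j\in[k]$ and $\sigma=\pm1$. The *special* actions are
$$S_{b,a}=Z\cup\{s_{b,a}\}\cup\{(b,j,H_{aj}):j\in[k]\}.$$

Call two distinct sources *compatible* if some special action contains both. A pairwise compatible action lies in the union of the core and one group. It has at most one selector, and at most one bit source for each $j$. Having $K$ elements, it must contain the core, a selector and $k$ bit sources. The selector determines those bit sources, so the action is special.

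Let $G^0$ have unit diagonal, entry $0$ for compatible pairs, and entry $1/(2N)$ for all other pairs. It is positive definite by diagonal dominance, so it is a Gram matrix in dimension $d\ge N$. By Hadamard's determinant inequality and its equality case, its diversity is zero on special actions and negative on all others.

For $G$ near $G^0$, set
$$\alpha^0_{s_{b,a}}=\tfrac12-g(S_{b,a})/\beta,$$
and give every other source reliability $\frac12$. In a small enough neighborhood of $G^0$, these are valid probabilities. All special actions then tie, and every other action has gap at least some $\Gamma>0$. This neighborhood is our open set. Fix a kernel in it and a policy.

**A rarely visited group.** If the regret under $\alpha^0$ is at least $\Gamma T/B$, the claim holds for large $T$. Otherwise, the expected number of non-special plays is at most $T/B$.

Let $N_b$ count the rounds whose action meets group $b$. A special action meets one group, and any action meets at most $B$. Hence $\sum_b\mathbb E_0N_b\le2T$. Fix $b$ with $\mathbb E_0N_b\le2T/B$, and put $n=\lfloor8T/B\rfloor\le T/2$. Markov's inequality gives $P_0(N_b>n)\le1/4$.

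**A hidden row.** Define $\delta>0$ by $8nk\delta^2=\log(1+k/4)$. For large $T$ we have $\delta<1/2$. Alternative $a\in[k]$ changes the reliability of each $(b,j,\sigma)$ to $\frac12+\delta\sigma H_{aj}$. This raises the value of $S_{b,a}$ by $\beta k\delta$. Every round that avoids group $b$ then costs at least $\beta k\delta$.

Generate the bit outcomes of group $b$ in advance, as independent vectors in $\{0,1\}^{2k}$, and use one new vector at each visit. The event $\{N_b>n\}$ depends only on the first $n$ vectors and on randomness whose law is the same under all hypotheses. Let $L_a$ be the likelihood ratio of these $n$ vectors under alternative $a$. Then
$$\mathbb E_0L_aL_{a'}=\prod_{j=1}^k(1+4\delta^2H_{aj}H_{a'j})^{2n}\le\exp\Big(8n\delta^2\sum_jH_{aj}H_{a'j}\Big).$$
The rows of $H$ are orthogonal. The uniform mixture of the alternatives therefore has $\chi^2$-divergence at most $(e^{8nk\delta^2}-1)/k=1/4$ from the null law. Its total variation distance is at most $1/4$.

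Consequently, some alternative has $P_a(N_b\le n)\ge1/2$. Its regret is at least
$$\frac{\beta k\delta T}4\ge\frac\beta{32}\sqrt{BkT\log(1+k/4)}=\Omega\big(\beta\sqrt{NT\log K}\big).\qquad∎$$

### A.8 Proof of Theorem 4.5

Put
$$L=\log T,\qquad h=\sqrt{\frac{NL}{KT}},\qquad w(n)=\min\{1,\sqrt{L/n}\},\quad w(0)=1.$$
Choose $C$ large enough that $T\ge N^C$ implies all of the following:

- $h\le2^{-10}$ and $T\ge N$;
- $\ell(t)\le2L$ for $3\le t\le T$, and $\ell(t)\ge L/2$ for $t\ge T/2$;
- $2N(1+\log_2T)\,T^{-1/256}\le1/2$.

Let $n_i(t)$ count the selections of $i$ through round $t$. For every sequence of actions, the Cauchy–Schwarz inequality gives
$$\sum_{t=1}^T\sum_{i\in S_t}w(n_i(t-1))\le3\sum_i\sqrt{Ln_i(T)}\le3\sqrt{NKTL}=3KTh.\tag{7}$$

**The hard instance.** Let $(\alpha^0,\lambda)$ witness balance. Fix $S^\star$ in the support of $\lambda$, and set $\alpha=\alpha^0+h\mathbf 1_{S^\star}\in[\frac14,\frac78]^N$. Then $S^\star$ is optimal, and the regret is at least $\beta h\,\mathbb EX$, where
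$$X=\sum_t|S_t\setminus S^\star|.$$
Every action in the support of $\lambda$ has gap at most $\beta Kh$.

**The size of the bonuses.** Let $\hat\alpha_{i,n}$ be the mean of the first $n$ outcomes of source $i$, generated in advance. Let $\mathcal E$ be the event that
$$|\hat\alpha_{i,n}-\alpha_i|\le\tfrac1{16}\sqrt{L/n}\qquad\text{for all }i\text{ and }1\le n\le T.$$
By Hoeffding's maximal inequality, the failure probability for one source and one dyadic range of $n$ is at most $2T^{-1/256}$. Thus $\Pr(\mathcal E)\ge1/2$.

Write $b_{t,i}=U_i(t)-\alpha_i$ and $n=n_i(t-1)$. On $\mathcal E$, for $T/2\le t\le T$, we claim
$$w(n)/16\le b_{t,i}\le2w(n).\tag{8}$$
This is immediate for $n=0$. For $n\ge1$, the upper bound follows from $\mathrm{kl}(p,q)\ge2(p-q)^2$. For the lower bound, let $u=\alpha_i+w(n)/16\in[\frac14,\frac{15}{16}]$. If $\hat\alpha_{i,n}\ge u$, then $U_i(t)\ge u$. Otherwise,
$$n\,\mathrm{kl}(\hat\alpha_{i,n},u)\le18n(u-\hat\alpha_{i,n})^2\le\frac{18L}{64}\le\ell(t),$$
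and again $U_i(t)\ge u$.

**Forced exploration.** Suppose that $\mathcal E$ holds and $X<2^{-22}KT$. Then at least half of the sources outside $S^\star$, and hence at least $N/4$ sources, satisfy $n_i(T)\le2^{-20}KT/N$. By (8), each of them has $b_{t,i}\ge64h$ for every $t\ge T/2$. All other bonuses are nonnegative. Balance therefore gives
$$\mathbb E_{S\sim\lambda}\,b_t(S)=\frac KN\sum_ib_{t,i}\ge16Kh.$$

ProbDPP maximizes $f_\alpha(S)+\beta b_t(S)$, so
$$f_\alpha(S^\star)+\beta b_t(S_t)\ge\mathbb E_{S\sim\lambda}\big[f_\alpha(S)+\beta b_t(S)\big]\ge f_\alpha(S^\star)+15\beta Kh.$$
Summing over $t\ge T/2$ gives a total bonus of at least $7.5\,KTh$. By (7) and (8), the same total is at most $6KTh$, a contradiction. Hence $X\ge2^{-22}KT$ on $\mathcal E$, and the regret is at least $2^{-23}\beta\sqrt{NKT\log T}$.

**The matching upper bound.** This part is the usual optimism argument. Take any $\alpha$, with optimal action $S^\star$. The gap in round $t$ is at most
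$$\beta\sum_{i\in S_t}(U_i(t)-\alpha_i)_++\beta\sum_{i\in S^\star}\mathbb I\{U_i(t)<\alpha_i\}.$$
The first two rounds contribute $O(\beta K)$.

Except with probability $NT^{-3}$, we have $\hat\alpha_{i,n}\le\alpha_i+\sqrt{2L/n}$ for all $i$ and $n\le T$. In that case $U_i(t)-\alpha_i\le3w(n_i(t-1))$ for $t\ge3$. By (7), the first sum contributes $O(\beta\sqrt{NKTL})$ in expectation.

Garivier and Cappé (2011, Theorem 10) show that, under any adaptive sampling rule and for $t\ge3$,
$$\Pr\big(U_i(t)<\alpha_i\big)\le e\lceil\ell(t)\log t\rceil e^{-\ell(t)}.$$
The second sum therefore contributes $O(\beta KL^3)=O(\beta\sqrt{NKTL})$. ∎
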